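\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rint}{\mathcal{R}_{\mathrm{int}}}
\newcommand{\RBT}{\mathcal{R}_{\mathrm{BT}}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}

\begin{document}

\title{On the Exact Sum Rate of Distributed Lossy Coding\\ of Gaussian Sources in a Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $L$ encoders observes Gaussian target signals in correlated Gaussian noise, and a decoder estimates the targets under a mean squared error constraint. It is shown that Gaussian Berger-Tung coding attains the minimum sum rate exactly in a mean-field regime. In this regime the problem is well conditioned, and the off-diagonal part of each row of the source precision matrix and of the distortion weight matrix has Euclidean norm below a constant that does not depend on $L$. No symmetry is required, and the converse also holds for interactive encoders. The regime contains factor models whose number of strong factors is a small constant fraction of $L$. For symmetric sources with positively correlated targets and nonnegatively correlated noises, the rate-distortion function is determined at every distortion once $L$ exceeds an explicit threshold. This removes the gap left by the best known lower bound. When the correlation of the targets is $O(L^{-1/2})$ and the distortion is below the critical level, the interactive rate-distortion function of the symmetric model is found up to $o(1)$. For uncorrelated targets it lies below the Berger-Tung bound by $\frac12\log\frac{1}{1-\rho_Y}+o(1)$, where $\rho_Y$ is the correlation coefficient of the observations.
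\end{abstract}

\begin{IEEEkeywords}
Berger-Tung bound, distributed source coding, interaction, pinning, rate-distortion function, vector Gaussian source.
\end{IEEEkeywords}

\section{Introduction}

In a large sensor network, or among the devices of a federated learning system, many terminals hold data that are driven by common causes. Multi-terminal source coding asks how many bits such terminals must send when each compresses only what it sees. For Gaussian data and squared error, the standard scheme is that of Berger and Tung \cite{Berger,Tung} with Gaussian test channels. It is optimal for the CEO problem \cite{Oohama98} and for reproducing two scalar sources \cite{WTV}. For general covariances and more terminals it is optimal under the matching conditions of \cite{WCW,Oohama10,YZX}, which hold, for example, at low distortion. Some condition is needed, since lattice codes can do better when the decoder wants the difference of two sources \cite{KP}.

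The limits of the existing converses are seen most clearly when the targets and the noises are both symmetrically correlated. Wang, Xie, Zhang and Chen \cite{WXZC} gave a lower bound for this model. Zhou \emph{et al.} \cite{Zhou} evaluated it and compared it with the Berger-Tung bound as the number $L$ of encoders grows. If the noises are sufficiently more correlated than the targets, the bounds stay a constant apart on a whole interval of distortions. If the targets are uncorrelated, the bounds agree only up to $O(\log L)$. The authors of \cite{Zhou} ask for a technique that closes these gaps.

Our main contribution is a converse for arbitrary covariance matrices that becomes effective when each encoder has little influence on the others. It has three consequences.
\begin{enumerate}
\item Gaussian Berger-Tung coding is exactly optimal for every well-conditioned problem whose precision and weight matrices have off-diagonal rows of small Euclidean norm (Theorems~\ref{thm:criterion} and~\ref{thm:mf}). The off-diagonal parts need not be small in operator norm, and the sources may be strongly correlated. The converse allows any number of rounds of interaction. For the CEO problem, interaction was studied in \cite{PRT}.
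\item In the symmetric model with positively correlated targets and nonnegatively correlated noises, the Berger-Tung bound is the rate-distortion function at all distortions once $L$ exceeds an explicit number (Theorem~\ref{thm:sym}). The limiting gap computed in \cite{Zhou} is therefore due entirely to the lower bound.
\item When the correlation of the targets is $O(L^{-1/2})$, the weight matrix is ill conditioned. Below the critical distortion we find the interactive rate-distortion function up to $o(1)$ (Theorem~\ref{thm:int}). This shows that our sufficient conditions have essentially the right order for interactive encoders. For ordinary codes it reduces the $O(\log L)$ gap to an explicit constant, but it does not determine their exact constant term.
\end{enumerate}

Like the converses in \cite{WTV,WCW,WXZC}, ours uses an auxiliary signal given which the observations are independent. We write the excess cost of an arbitrary code as a divergence plus a quadratic form in $L$ residuals, each depending only on the transcript and one component of that signal. We then reveal a few randomly chosen components, which nearly decorrelates the residuals. This device is known as pinning or correlation rounding. It comes from inference and optimization \cite{Montanari,BRS,RT}, and it was used to bound mean-field free energies in \cite{JKR}. It normally leaves an additive error. Here every error is proportional to the energy of the residuals and can be absorbed by the divergence, which is why the result is exact.

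Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:criterion} to~\ref{sec:int} contain the proofs, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $e_\ell$ is the $\ell$th unit vector. For a square matrix $B$,
\[
\off(B):=\max_\ell\Big(\sum_{j\ne\ell}B_{\ell j}^2\Big)^{1/2}.
\]
A block of $n$ samples is written as a random matrix $P$ with $n$ columns. Its $\ell$th row is $P_\ell$, and $P_J$ collects the rows in a set $J$. We put
\[
\langle P,P'\rangle:=\tfrac1n\E\tr(P^TP'),\qquad \|P\|^2:=\langle P,P\rangle,\qquad [P]:=\tfrac1n\E[PP^T].
\]
Relative entropy is denoted $\KL$. Conditional relative entropies are averaged over the condition.

\section{System Model}\label{sec:model}

Let $L\ge2$. The targets $X$ and the noises $Z$ are independent $L\times n$ matrices with i.i.d.\ columns of laws $\cN(0,\Sigma_X)$ and $\cN(0,\Sigma_Z)$. Encoder $\ell$ observes the row $Y_\ell$ of $Y=X+Z$. We assume $\Sigma_Y=\Sigma_X+\Sigma_Z\succ0$.

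In an \emph{ordinary code}, each encoder sends one fixed-length message computed from its own observation. In a \emph{protocol}, the encoders write bits on a public board and share unlimited randomness with each other and with the decoder. The board and the randomness determine who writes next and when to stop. Each bit may depend on these and on the writer's observation. The decoder forms $\hat X$ from the final board and the randomness. Ordinary codes are special protocols.

\begin{definition}
A pair $(R,D)$ is achievable in a class of schemes if, for every $\epsilon>0$, some scheme in the class has expected total length at most $n(R+\epsilon)$ nats and satisfies $\|X-\hat X\|^2\le L(D+\epsilon)$. The infimum of the achievable $R$ is denoted $\cR(D)$ for ordinary codes and $\Rint(D)$ for protocols.
\end{definition}

\subsection{Preliminaries}

Define
\[
A_0:=\Sigma_Y^{-1}\Sigma_X^2\Sigma_Y^{-1},\qquad d_{\min}:=\tfrac1L\tr(\Sigma_X-\Sigma_X\Sigma_Y^{-1}\Sigma_X).
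\]
A discrete function $F$ of $Y$ is called \emph{rectangular} if $H(F)<\infty$ and every level set of $F$ is a product of $L$ subsets of $\mathbb R^n$. Once the shared randomness is fixed, the final board of a protocol is rectangular, and its entropy is at most its expected length. With $\Delta:=[Y-\E[Y|F]]$, the best decoder has total error $Ld_{\min}+\tr(A_0\Delta)$.

A Gaussian test channel is described by $Q=\diag(q_1,\dots,q_L)\succeq0$. It adds independent noise of variance $1/q_\ell$ to $Y_\ell$, and it leaves the error covariance
\[
K:=(\Sigma_Y^{-1}+Q)^{-1}.
\]
For a weight matrix $A\succeq0$, define the costs
\[
\cL_A(F):=\tfrac1nH(F)+\tfrac12\tr(A\Delta),\qquad
\cL_A(Q):=\tfrac12\log\det(I+\Sigma_YQ)+\tfrac12\tr(AK),
\]
and the matrix
\[
M:=KAK-K.
\]
Since $\partial\cL_A(Q)/\partial q_\ell=-M_{\ell\ell}/2$, we call $Q$ \emph{stationary} for $A$ if
\begin{equation}\label{eq:kkt}
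M_{\ell\ell}\le0\quad\text{and}\quad q_\ell M_{\ell\ell}=0\qquad\text{for all }\ell.
\end{equation}
We call $Q$ \emph{optimal} for $A$ if $\cL_A(F)\ge\cL_A(Q)$ for every $n$ and every rectangular $F$. If $Q$ is optimal for $A=\mu A_0$ with $\mu>0$, then averaging over the shared randomness gives
\begin{equation}\label{eq:line}
\Rint(D)+\tfrac{\mu L}{2}(D-d_{\min})\ge\cL_A(Q)\qquad\text{for all }D.
\end{equation}

We use one elementary identity repeatedly. Let $\mathsf G$ be a Gaussian law with covariance $\Gamma\succ0$. Let $\mathsf P$ have finite second moments and a mean that differs from that of $\mathsf G$ by $x$. If $\mathsf G'$ is the translate of $\mathsf G$ by $x$, then
\begin{equation}\label{eq:shift}
\KL(\mathsf P\|\mathsf G)=\KL(\mathsf P\|\mathsf G')+\KL(\mathsf G'\|\mathsf G),\qquad
\KL(\mathsf G'\|\mathsf G)=\tfrac12x^T\Gamma^{-1}x.
\end{equation}

In the \emph{symmetric model} of \cite{WXZC,Zhou}, each $\Sigma_*$, $*\in\{X,Y,Z\}$, has diagonal entries $\sigma_*^2$ and off-diagonal entries $\rho_*\sigma_*^2$. Its eigenvalue is $\lambda_*=(1+(L-1)\rho_*)\sigma_*^2$ on the all-one vector and $\gamma_*=(1-\rho_*)\sigma_*^2$ on the orthogonal complement. In this model we assume $\rho_Y\ge0$ and $\gamma_X>0$.

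\section{Main Results}\label{sec:main}

We begin with two known results.

\begin{theorem}[Upper bound \cite{Berger,Tung}]\label{thm:bt}
For every $Q$, ordinary codes achieve the rate $\frac12\log\det(I+\Sigma_YQ)$ at the distortion $d_{\min}+\frac1L\tr(A_0K)$.
\end{theorem}

Let $\RBT(D)$ be the least rate obtained from these pairs by time sharing, so that $\Rint\le\cR\le\RBT$. In the symmetric model, each $D\in(d_{\min},\sigma_X^2)$ is the distortion of exactly one test channel $Q=qI$. As in \cite{Zhou}, its rate is denoted $\Rbar(D)$. For this model we also define
\[
\xi_L:=\frac{\lambda_X\gamma_Y}{\gamma_X\lambda_Y},\qquad
\kappa(D):=\frac{\gamma_Y^{-1}+q}{\lambda_Y^{-1}+q}.
\]
Thus $\xi_L^2$ is the ratio of the two eigenvalues of $A_0$, and $\kappa(D)$ is the condition number of $K$.

\begin{theorem}[Matching condition \cite{WXZC,Zhou}]\label{thm:old}
In the symmetric model, $\cR(D)=\Rbar(D)$ if $L\xi_L^2\kappa(D)^2\ge(L-1)(\kappa(D)-1)$.
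\end{theorem}

Our first result holds for arbitrary covariances.

\begin{theorem}[Optimality criterion]\label{thm:criterion}
Let $Q$ be stationary for $A$. Let $\lambda$ be the smallest eigenvalue of $K$ and $\kappa$ its condition number. If, for some $\varepsilon\in(0,\frac18]$,
\begin{equation}\label{eq:criterion}
KAK\succeq\varepsilon\lambda I\qquad\text{and}\qquad
\off(M)^2\le\frac{\varepsilon\lambda^2}{32\kappa^2\log(1/\varepsilon)},
\end{equation}
then $Q$ is optimal for $A$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:criterion}.\end{IEEEproof}

The criterion can be checked without solving \eqref{eq:kkt}. Let $Q_0$ be the diagonal matrix with entries $\max\{A_{\ell\ell}-(\Sigma_Y^{-1})_{\ell\ell},0\}$. This is the reverse water-filling solution obtained by ignoring all off-diagonal entries.

\begin{theorem}[Mean-field regime]\label{thm:mf}
For every $C\ge1$ there is $c>0$ such that the following holds for all $L$. Suppose that $A=\mu A_0$ satisfies
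\begin{equation}\label{eq:mf}
\tfrac1CI\preceq A\preceq CI,\qquad
\tfrac1CI\preceq\Sigma_Y^{-1}+Q_0\preceq CI,\qquad
\off(A)\le c,\qquad \off(\Sigma_Y^{-1})\le c.
\end{equation}
Then
\[
\Rint(D)=\cR(D)=\RBT(D)
\]
at every $D$ where $\RBT$ has a supporting line of slope $-\mu L/2$.
\end{theorem}

The same argument applies to the direct problem with individual distortion constraints.

\begin{corollary}\label{cor:direct}
For every $C\ge1$ there is $c>0$ such that the following holds for all $L$. Suppose that each $Y_\ell$ must be reproduced with distortion at most $D_\ell$, and that
\[
\Sigma_Y^{-1}\preceq CI,\qquad \off(\Sigma_Y^{-1})\le c,\qquad
(\Sigma_Y^{-1})_{\ell\ell}+\tfrac1C\le\tfrac1{D_\ell}\le C\quad\text{for all }\ell.
\]
Then some $Q$ has $K_{\ell\ell}=D_\ell$ for all $\ell$, and the minimum sum rate is $\frac12\log\det(I+\Sigma_YQ)$, with or without interaction.
\end{corollary}
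\begin{IEEEproof}Theorem~\ref{thm:mf} and Corollary~\ref{cor:direct} are proved in Section~\ref{sec:mf}.\end{IEEEproof}

\underline{\textit{Example 1}:} Consider the factor model
\[
\Sigma_X=\Lambda_X+H\Gamma_XH^T,\qquad \Sigma_Z=\Lambda_Z+H\Gamma_ZH^T,
\]
where $\Lambda_X,\Lambda_Z$ are diagonal and $H$ is $L\times k$. Fix $C_0\ge1$. Assume that $H^TH=LI$ and that every row of $H$ has squared norm at most $C_0k$. Let the eigenvalues of $\Lambda_X,\Gamma_X$ lie in $[1/C_0,C_0]$ and those of $\Lambda_Z,\Gamma_Z$ in $[0,C_0]$. Finally, let
\[
\mu\le C_0,\qquad \mu\Lambda_X^2(\Lambda_X+\Lambda_Z)^{-1}\succeq(1+1/C_0)I,
\]
which keeps every encoder active. Then Theorem~\ref{thm:mf} applies whenever $k\le c_0L$, where $c_0>0$ depends only on $C_0$. The verification is in the Appendix. The encoders may all be different, and each factor contributes an eigenvalue of order $L$ to $\Sigma_Y$.

In the symmetric model the method gives much better constants.

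\begin{theorem}[Symmetric sources]\label{thm:sym}
In the symmetric model, $\Rint(D)=\cR(D)=\Rbar(D)$ if $L\xi_L^2\ge6\kappa(D)$. If $L\xi_L^4\ge6$, these equalities hold for every $D\in(d_{\min},\sigma_X^2)$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:sym}.\end{IEEEproof}

We now let $L$ grow, with $\rho_X,\rho_Z\in[0,1)$ and $\rho_Y>0$. Put $s:=\rho_Y/(1-\rho_Y)$ and, as in \cite{Zhou},
\[
\xi:=\frac{\rho_X}{1-\rho_X}\cdot\frac{1-\rho_Y}{\rho_Y},\qquad
d_{\min}^\infty:=\frac{\rho_X\rho_Z\sigma_X^2\sigma_Z^2}{\rho_Y\sigma_Y^2}+\frac{\gamma_X\gamma_Z}{\gamma_Y}.
\]
Then $\xi_L=(1+Ls\xi)/(1+Ls)\ge\min(1,\xi)$. Below the critical distortion $d_{\min}^\infty+\gamma_X^2/\gamma_Y$ the rate grows linearly in $L$, and we write
\begin{equation}\label{eq:theta}
D=d_{\min}^\infty+\theta\gamma_X^2/\gamma_Y,\qquad\theta\in(0,1).
\end{equation}
For $\rho_X>0$, the limiting gap of \cite{Zhou} occupies the interval $\theta(1-\theta)>\xi^2$.

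\underline{\textit{Example 2}:} Fig.~2 of \cite{Zhou} plots that gap for $\rho_X=0.3$, $\sigma_X^2=1$, $\rho_Y=0.5$ and $\sigma_Y^2=5$, where it extends from $D\approx0.816$ to $D\approx0.917$. Here $\xi=3/7$. By Theorem~\ref{thm:sym}, $\cR(D)=\Rbar(D)$ for all $D\in(d_{\min},\sigma_X^2)$ and all $L\ge178$.

At a fixed $\theta$, Theorem~\ref{thm:sym} covers $L\xi^2\to\infty$. The next result treats bounded $L\xi^2$.

\begin{theorem}[Weakly correlated targets]\label{thm:int}
In the symmetric model with $\rho_X,\rho_Z\in[0,1)$, fix $\rho_Y\in(0,1)$ and $\theta\in(0,1)$. Let the other parameters depend on $L$ in such a way that $L\xi^2\to\tau\in[0,\infty)$, and let $D$ be given by \eqref{eq:theta}. Then
\begin{equation}\label{eq:gain}
\lim_{L\to\infty}\big(\Rbar(D)-\Rint(D)\big)=\max_{0\le v\le s}\Big\{\frac12\log(1+v)-\frac{\tau v}{2\theta}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:int}.\end{IEEEproof}

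Theorems~\ref{thm:sym} and~\ref{thm:int} immediately give the following counterpart of the gap estimates in \cite{Zhou}.

\begin{corollary}
Fix a symmetric model with $\rho_X,\rho_Z\in[0,1)$ and $\rho_Y>0$.
\begin{enumerate}
\item If $\rho_X>0$ and $L\ge6/\min(1,\xi)^4$, then $\Rint(D)=\cR(D)=\Rbar(D)$ for all $D\in(d_{\min},\sigma_X^2)$.
\item If $\rho_X=0$ and $D\in(d_{\min}^\infty,\sigma_X^2)$, then, as $L\to\infty$,
\[
0\le\Rbar(D)-\cR(D)\le\Rbar(D)-\Rint(D)\longrightarrow\frac12\log\frac1{1-\rho_Y}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The limit \eqref{eq:gain} is positive exactly when $\tau<\theta$. For $0<\tau<\theta$, the formulas of Section~\ref{sec:sym} show that $\kappa$ is bounded, while $\off(M)^2/\lambda^2$ and the smallest eigenvalue of $KAK/\lambda$ are both of order $1/L$. Hence, for protocols and bounded $\kappa$, the dependence on $\varepsilon$ in \eqref{eq:criterion} is best possible up to the logarithm. Likewise, the condition $L\xi_L^2\ge6\kappa(D)$ has the right order in $L$.
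\end{remark}

\begin{remark}
The constant $\frac12\log\frac1{1-\rho_Y}$ is the limit of $\frac1{L-1}(\sum_\ell h(Y_\ell)-h(Y))$, evaluated for $n=1$. This is the expression by which Csisz\'ar and Narayan \cite{CN} bound the secret key rate of $L$ terminals. Our protocol saves rate by generating such a key. The encoders agree on a lattice point near their common noise component and subtract it, and the decoder never has to learn it.
\end{remark}

\section{Proof of Theorem~\ref{thm:criterion}}\label{sec:criterion}

Multiplying $Y$ by a constant, and dividing $A$ and $Q$ by its square, changes neither the costs nor the hypotheses. We may therefore assume $\lambda=1$. Fix a rectangular $F$ and put
\[
\cE:=2\big(\cL_A(F)-\cL_A(Q)\big).
\]
Let $M^\circ$ be $M$ with its diagonal set to zero. The following lemma does not use \eqref{eq:criterion}.

\begin{lemma}\label{lem:key}
Let $Q$ be stationary for $A$, let $\lambda=1$, and let $t>1$. There are random $L\times n$ matrices $S$ and $\zeta$ such that $\zeta_\ell$ is a function of $(S_\ell,F)$, $\E[\zeta|F]=0$, and the following holds. For every $J\subseteq\{1,\dots,L\}$, with $\zeta^J:=\E[\zeta|S_J,F]$,
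\begin{equation}\label{eq:key}
\cE\ge\big\langle\zeta^J,(K+M^\circ)\zeta^J\big\rangle
+\big\langle\zeta-\zeta^J,(t^{-1}I+M^\circ)(\zeta-\zeta^J)\big\rangle
-\frac{1}{t(t-1)}\sum_{\ell\in J}\big\|((tK-I)\zeta)_\ell\big\|^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\hat Y:=\E[Y|F]$, and let $\mathsf P$ be the true law. Let $\mathsf G$ be the law under which $F$ has the same distribution but, given $F$, the columns of $Y-\hat Y$ are i.i.d.\ $\cN(0,K)$. Put
\[
B:=tI-K^{-1}\succ0,\qquad S:=BY+N,\qquad \Omega:=K^{-1}(Y-\hat Y)-N,
\]
where, under both laws, $N$ is independent of $(Y,F)$ with i.i.d.\ $\cN(0,B)$ columns. Expectations refer to $\mathsf P$ unless stated otherwise.

\textbf{Step 1 (The excess cost):} Let $d:=\frac1n\KL(\mathsf P_{Y|F}\|\mathsf G_{Y|F})$. We have
\begin{align*}
2d&=\log\det(2\pi K)+\tr(K^{-1}\Delta)-\tfrac2nh(Y|F),\\
\tfrac2nH(F)&=\log\det(2\pi e\Sigma_Y)-\tfrac2nh(Y|F).
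\end{align*}
Subtracting gives
\begin{equation}\label{eq:excess}
\cE=2d+\tr\big((A-K^{-1})(\Delta-K)\big).
\end{equation}

\textbf{Step 2 (The residuals):} Given $S$, each column of $Y$ is Gaussian with the diagonal precision matrix $\Sigma_Y^{-1}+B=tI-Q$, and $\E[Y|S]=(tI-Q)^{-1}S$. So the rows $Y_\ell$ are conditionally independent, and the law of $Y_\ell$ depends only on $S_\ell$. Conditioning on $F$ restricts $Y$ to a product set. Hence the rows are also independent given $(S,F)$, and the law of $Y_\ell$ then depends only on $(S_\ell,F)$.

Define $\zeta:=\E[\Omega|S,F]$. Then $\E[\zeta|F]=0$. Since
\begin{equation}\label{eq:omega}
\Omega=(tY-S)-\E[tY-S|F],
\end{equation}
the row $\zeta_\ell$ is a function of $(S_\ell,F)$. Moreover, $[\Omega]-[\zeta]=t^2[Y-\E[Y|S,F]]$ is diagonal.

By definition, $[\Omega]=K^{-1}\Delta K^{-1}+B$, that is, $\Delta-K=K([\Omega]-tI)K$. Therefore
\[
\tr\big((A-K^{-1})(\Delta-K)\big)=\tr\big(M([\Omega]-tI)\big)
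=\langle\zeta,M^\circ\zeta\rangle+\sum_\ell M_{\ell\ell}(\|\Omega_\ell\|^2-t).
\]
If $M_{\ell\ell}\ne0$, then $M_{\ell\ell}<0$ and $q_\ell=0$ by \eqref{eq:kkt}. In that case $tY_\ell-S_\ell=t(Y_\ell-\E[Y_\ell|S])$ has variance $t$ per sample, and \eqref{eq:omega} gives $\|\Omega_\ell\|^2\le t$. The last sum is thus nonnegative. Since $\zeta^J$ and $\zeta-\zeta^J$ are uncorrelated, \eqref{eq:excess} yields
\begin{equation}\label{eq:quad}
\cE\ge2d+\langle\zeta^J,M^\circ\zeta^J\rangle+\langle\zeta-\zeta^J,M^\circ(\zeta-\zeta^J)\rangle.
\end{equation}

\textbf{Step 3 (The divergence):} Under $\mathsf G$ and given $F$, the columns of $\Omega$ have covariance $K^{-1}+B=tI$. Their cross-covariance with the columns of $S$ is $K^{-1}KB-B=0$. So $\Omega$ is white and independent of $(S,F)$ under $\mathsf G$.

Let $K_J$ be the covariance of a column of $Y$ given $(S_J,F)$ under $\mathsf G$, so that
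\[
K_J^{-1}=K^{-1}+B_{\cdot J}B_{JJ}^{-1}B_{J\cdot}.
\]
Under both laws, $\E[N|Y,S_J,F]=B_{\cdot J}B_{JJ}^{-1}(S_J-B_{J\cdot}Y)$. Hence, under both laws, $\E[\Omega|Y,S_J,F]$ equals $K_J^{-1}Y$ plus the same function of $(S_J,F)$. Averaging over $Y$ under each law and subtracting gives
\[
\zeta^J=K_J^{-1}x,\qquad x:=\E_{\mathsf P}[Y|S_J,F]-\E_{\mathsf G}[Y|S_J,F].
\]

By the chain rule, $nd$ is at least the relative entropy between the two conditional laws of $(Y,S_{J^c})$ given $(S_J,F)$. Split this quantity as in \eqref{eq:shift}, with $\mathsf G'$ the translate that has the conditional means of $\mathsf P$. Keeping only the $Y$ marginal shows that
\[
\KL(\mathsf G'\|\mathsf G)\ge\tfrac n2\langle x,K_J^{-1}x\rangle=\tfrac n2\langle\zeta^J,K_J\zeta^J\rangle.
\]
Given $(S,F)$, the matrix $\Omega$ has mean $\zeta$ under $\mathsf P$. Under $\mathsf G'$ it is Gaussian with mean $\zeta^J$ and independent entries of variance $t$. The chain rule and \eqref{eq:shift} give $\KL(\mathsf P\|\mathsf G')\ge\frac{n}{2t}\|\zeta-\zeta^J\|^2$. Thus
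\begin{equation}\label{eq:div}
2d\ge\langle\zeta^J,K_J\zeta^J\rangle+t^{-1}\|\zeta-\zeta^J\|^2.
\end{equation}

Under $\mathsf G$ and given $F$, a column of $S$ has covariance $BKB+B=t^2K-tI\succeq t(t-1)I$. Its cross-covariance with the column of $Y$ is $BK=tK-I$. By the Gaussian regression formula and Jensen's inequality,
\begin{equation}\label{eq:loss}
t(t-1)\langle\zeta^J,(K-K_J)\zeta^J\rangle\le\sum_{\ell\in J}\|((tK-I)\zeta^J)_\ell\|^2\le\sum_{\ell\in J}\|((tK-I)\zeta)_\ell\|^2.
\end{equation}
Combining \eqref{eq:quad}, \eqref{eq:div} and \eqref{eq:loss} proves \eqref{eq:key}.
\end{IEEEproof}

We apply the lemma with $t=2$ and a random set $J$ that contains each index independently with probability $p$. Define
\[
\Psi^J:=[\zeta-\zeta^J],\qquad\psi(p):=\E_J\tr\Psi^J,\qquad r^2:=\frac{\varepsilon}{32\kappa^2\log(1/\varepsilon)}.
\]
Then $\psi$ is a polynomial, $\psi(0)=\|\zeta\|^2$, and $\E_J\|\zeta^J\|^2=\psi(0)-\psi(p)$.

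Suppose that $\Psi^J_{jj}>0$, which forces $j\notin J$. Revealing $S_j$ reveals $\zeta_j-\zeta_j^J$. Regressing each row of $\zeta-\zeta^J$ on this row gives
\[
\tr\Psi^J-\tr\Psi^{J\cup\{j\}}\ge|\Psi^Je_j|^2/\Psi^J_{jj}.
\]
Differentiating the product measure gives $-\psi'(p)=\sum_j\E_J[\tr\Psi^{J\setminus\{j\}}-\tr\Psi^{J\cup\{j\}}]$, and all the differences are nonnegative. Hence
\[
-\psi'(p)\ge\E_J\sum_{j:\Psi^J_{jj}>0}|\Psi^Je_j|^2/\Psi^J_{jj}.
\]
Each row of $M^\circ$ has norm at most $r$, and $\Psi^Je_j=0$ when $\Psi^J_{jj}=0$. Using $ry\le z/4+r^2y^2/z$ for $z>0$, we obtain
\begin{equation}\label{eq:pin}
\E_J\tr(M^\circ\Psi^J)\ge-\E_J\sum_jr|\Psi^Je_j|\ge-\tfrac14\psi(p)+r^2\psi'(p).
\end{equation}

By \eqref{eq:kkt}, $K+M^\circ\succeq K+M=KAK\succeq\varepsilon I$. The term subtracted in \eqref{eq:key} has mean $\frac p2\|(2K-I)\zeta\|^2\le2\kappa^2p\,\psi(0)$. Averaging \eqref{eq:key} over $J$ and using \eqref{eq:pin} therefore gives
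\[
\cE\ge(\varepsilon-2\kappa^2p)\psi(0)+(\tfrac14-\varepsilon)\psi(p)+r^2\psi'(p).
\]
Put $u(p):=\psi(p)+4\varepsilon\psi(0)$ and $p_0:=\varepsilon/(4\kappa^2)$. Then $\cE\ge u(p)/8+r^2u'(p)$ on $[0,p_0]$.

If $\cE<0$, the function $u(p)e^{p/(8r^2)}$ is strictly decreasing on this interval. Since $e^{p_0/(8r^2)}=1/\varepsilon$, it follows that
\[
4\psi(0)\le u(p_0)/\varepsilon<u(0)=(1+4\varepsilon)\psi(0),
\]
which is impossible. Thus $\cE\ge0$, and $Q$ is optimal.

\section{Proof of Theorem~\ref{thm:mf} and Corollary~\ref{cor:direct}}\label{sec:mf}

In this section, implied constants depend only on $C$. Splitting a row into its diagonal entry and the rest shows that
\[
\off(BB')\le\off(B)\|B'\|_{\rm op}+\|B\|_{\rm op}\off(B'),\qquad
\off(B^{-1})\le\|B^{-1}\|_{\rm op}^2\off(B),
\]
where $B\succ0$ in the second inequality. Note also that $\off(K^{-1})=\off(\Sigma_Y^{-1})\le c$.

Suppose that $Q$ is stationary for $A$, that $\off(A)\le c$, and that $K$, $K^{-1}$, $A$, $A^{-1}$ all have operator norm $O(1)$. Then $\off(M)=O(c)$, and the first condition in \eqref{eq:criterion} holds with an $\varepsilon$ that depends only on $C$. So Theorem~\ref{thm:criterion} applies when $c$ is small. It remains to establish these properties in the two settings.

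\textbf{Theorem~\ref{thm:mf}:} The function $\cL_A(Q)$ tends to infinity with $\max_\ell q_\ell$. It therefore has a minimizer $Q$, which is stationary. By the Cauchy-Schwarz inequality and \eqref{eq:kkt},
\[
K_{\ell\ell}^2\le(A^{-1})_{\ell\ell}(KAK)_{\ell\ell}\le(A^{-1})_{\ell\ell}K_{\ell\ell}.
\]
The Schur complement formula then gives
\[
(\Sigma_Y^{-1})_{\ell\ell}+q_\ell\ge\frac1{K_{\ell\ell}}\ge\frac1{(A^{-1})_{\ell\ell}}\ge A_{\ell\ell}-Cc^2.
\]
Hence $Q\succeq Q_0-Cc^2I$, and $K\preceq2CI$ for small $c$.

If $q_\ell>0$, then $K_{\ell\ell}=(KAK)_{\ell\ell}$ and $q_\ell Ke_\ell=(I-K\Sigma_Y^{-1})e_\ell$. Consequently,
\[
\frac1{C+q_\ell}\le K_{\ell\ell}\le C|Ke_\ell|^2\le\frac{C(1+2C^2)^2}{q_\ell^2}.
\]
So $q_\ell=O(1)$ and $\|K^{-1}\|_{\rm op}=O(1)$. Thus $Q$ is optimal and \eqref{eq:line} holds. Where $\RBT$ has a supporting line of slope $-\mu L/2$, we have $\RBT(D)+\frac{\mu L}2(D-d_{\min})=\cL_A(Q)$. The theorem follows.

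\textbf{Corollary~\ref{cor:direct}:} Let $Q\succeq0$ maximize $\log\det(\Sigma_Y^{-1}+Q)-\sum_\ell D_\ell q_\ell$. Then $K_{\ell\ell}\le D_\ell$, with equality if $q_\ell>0$. Since $q_\ell\ge1/K_{\ell\ell}-(\Sigma_Y^{-1})_{\ell\ell}\ge1/C$, equality holds for all $\ell$, and $K\preceq CI$. The Schur complement formula gives $1/D_\ell\ge q_\ell-Cc^2$, so $\|K^{-1}\|_{\rm op}=O(1)$.

Consider the linear system $\sum_jK_{\ell j}^2a_j=D_\ell$. Its diagonal coefficients are $D_\ell^2\in[C^{-2},C^2]$, and its off-diagonal row sums are at most $\off(K)^2=O(c^2)$. It therefore has a solution $a_\ell=1/D_\ell+O(c^2)$. With $A=\diag(a_1,\dots,a_L)$, the matrix $M$ has zero diagonal. So $Q$ is stationary, and hence optimal. Subtracting $\frac12\sum_\ell a_\ell D_\ell$ from both costs proves the converse. The Berger-Tung scheme with test channel $Q$ attains it.

\section{Proof of Theorem~\ref{thm:sym}}\label{sec:sym}

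Let $Q=qI$ be the test channel with distortion $D$, and write $\kappa=\kappa(D)$. Rescale so that $K$ has eigenvalue $\kappa$ on the all-one vector and $1$ on its complement. The corresponding eigenvalues of $A=\mu A_0$ have the form $a\xi_L^2$ and $a$. Choose $\mu$ so that
\[
a=\frac{\kappa+L-1}{\xi_L^2\kappa^2+L-1}.
\]
This is the unique choice with $\tr M=0$. By symmetry $M=M^\circ$, so $Q$ is stationary. The eigenvalues of $M$ are
\[
m_1=a\xi_L^2\kappa^2-\kappa=\frac{(L-1)\kappa(\xi_L^2\kappa-1)}{\xi_L^2\kappa^2+L-1},\qquad
m_2=a-1=-\frac{m_1}{L-1},
\]
and $\off(M)^2=m_1^2/(L-1)$. By \eqref{eq:line} and Theorem~\ref{thm:bt}, it suffices to show that $\cE\ge0$ for every rectangular $F$.

\textbf{Case 1 ($m_1>-1$):} Since $m_2>-1$ as well, $t^{-1}I+M\succeq0$ for some $t>1$. Lemma~\ref{lem:key} with $J=\emptyset$ gives $\cE\ge0$. Apart from its boundary, this is the case covered by Theorem~\ref{thm:old}.

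\textbf{Case 2 ($m_1\le-1$):} Here $a>1$ and $L\xi_L^2\kappa^2\le(L-1)(\kappa-1)$. It follows that $\xi_L^2\le\frac14$ and $\kappa\le\xi_L^{-2}$. So either hypothesis of the theorem gives $L\xi_L^2\ge6\kappa$.

Apply Lemma~\ref{lem:key} with $t=2$ and a uniformly random set $J$ of size $j:=\lceil3\kappa-\frac32\rceil$. Note that $j/L\le\xi_L^2/2\le\frac18$. Let $\Pi$ be the projection onto the all-one vector, and put
\[
x:=\|\Pi\zeta\|^2,\qquad y:=\|\zeta-\Pi\zeta\|^2,\qquad x_J:=\|\Pi(\zeta-\zeta^J)\|^2.
\]
Since $m_2>0$, the first two terms of \eqref{eq:key} add up to at least
\[
(\kappa+m_1)(x-x_J)+(\tfrac12+m_1)x_J+\tfrac12y\ \ge\ \xi_L^2\kappa^2x-(\kappa-\tfrac12)x_J+\tfrac12y.
\]
The average of the rows of $\zeta$ in $J$ is a function of $(S_J,F)$. By the variance formula for sampling without replacement, it estimates the average of all rows with mean squared error at most $y/(jL)$. Hence $\E_Jx_J\le y/j$. The term subtracted in \eqref{eq:key} has mean $\frac{j}{2L}((2\kappa-1)^2x+y)$. Therefore
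\[
\cE\ge\Big(\xi_L^2-\frac{2j}{L}\Big)\kappa^2x+\Big(\frac12-\frac13-\frac1{16}\Big)y\ge0.
\]
This completes the proof. The argument used only the eigenvalues of $K$ and $A$ and the stationarity of $Q$.

\section{Proof of Theorem~\ref{thm:int}}\label{sec:int}

Split each $X_\ell$ and each $Z_\ell$ into a common and an individual part, and divide $Y$ by $\sqrt{\gamma_Y}$. Then
\[
Y_\ell=U+W_\ell,
\]
where $U,W_1,\dots,W_L$ are independent white Gaussian rows with variances $s,1,\dots,1$. Moreover, $X_\ell$ is the sum of $\gamma_X\gamma_Y^{-1/2}(\xi U+W_\ell)$ and a term of variance $d_{\min}^\infty$ that is independent of $(U,W)$. The task is thus to reproduce the rows $\xi U+W_\ell$ with total error $L\theta$.

The symmetric test channel with noise variance $\vartheta/(1-\vartheta)$ has rate and total error
\begin{equation}\label{eq:gauss}
\frac L2\log\frac1\vartheta+\frac12\log\big(1+Ls(1-\vartheta)\big)
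\qquad\text{and}\qquad
L\vartheta+\frac{Ls(1-\vartheta-\xi)^2}{1+Ls(1-\vartheta)}.
\end{equation}
We call the rate plus $\frac1{2\theta}$ times the total error the \emph{cost} of a scheme. Define
\[
f_L(s):=\frac L2\log\frac e\theta+\frac12\log\big(Ls(1-\theta)\big)+\frac{1-\theta}{2\theta}.
\]
The total error in \eqref{eq:gauss} equals $L\theta$ at some $\vartheta=\theta+O(1/L)$. The function $\log(1/\vartheta)+\vartheta/\theta$ attains its minimum $\log(e/\theta)$ at $\vartheta=\theta$. Hence
\begin{equation}\label{eq:rbar}
\Rbar(D)+L/2=f_L(s)+o(1).
\end{equation}

\subsection{Converse}

In this subsection, $o(1)$ and $O(\cdot)$ refer to $L\to\infty$ and are uniform in $n$ and in the protocol. We first record a consequence of Section~\ref{sec:sym}.

\begin{lemma}\label{lem:aux}
Fix $s_1>0$ and let $b:=L^{-1/4}$. Suppose that $L-1$ encoders observe $U+W_\ell$, where $U$ has variance $s_1$. For every rectangular $F$ and all functions $\hat X_\ell$ of $F$,
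\[
\frac1nH(F)+\frac1{2\theta}\sum_\ell\|bU+W_\ell-\hat X_\ell\|^2\ge f_{L-1}(s_1)-o(1).
\]
\end{lemma}
\begin{IEEEproof}
For the best decoder, the left side is $\cL_A(F)$ plus a constant. Here $A$ has eigenvalues $\xi'^2/\theta$ and $1/\theta$, with
\[
\xi'=\frac{1+(L-1)s_1b}{1+(L-1)s_1}\ge b.
\]
Minimize the cost of the symmetric test channel over $\vartheta\in(0,1]$, using \eqref{eq:gauss} with $(L-1,s_1,b)$ in place of $(L,s,\xi)$. That cost is $\frac{L-1}2(\log\frac1\vartheta+\frac\vartheta\theta)$ plus nonnegative terms that are $O(\log L)$ at $\vartheta=\theta$. So the minimizer tends to $\theta$, and the minimum is $f_{L-1}(s_1)+o(1)$.

For large $L$ the minimizer is interior, and hence stationary by symmetry. Its condition number is at most $1/(1-\vartheta)$, while $(L-1)\xi'^2\to\infty$. By Section~\ref{sec:sym}, it is optimal.
\end{IEEEproof}

It suffices to bound the cost of a deterministic protocol with board $F$, with $H(F)/n$ in place of the rate. We show that $F$ and the data of a single encoder nearly determine $U$, and then apply Lemma~\ref{lem:aux} to the other encoders.

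\textbf{Step 1 (Separating the common part):} Put
\[
\tilde U:=U-\E[U|F],\qquad v:=\|\tilde U\|^2\le s,\qquad E_\ell:=W_\ell-\E[W_\ell|F].
\]
We have $U/s-\sum_\ell W_\ell=(L+1/s)(U-\E[U|Y])$, whose inner product with $\tilde U$ is $1$. Thus
\begin{equation}\label{eq:cross}
\sum_\ell\langle\tilde U,W_\ell\rangle=v/s-1\in[-1,0].
\end{equation}
The total error is at least $\sum_\ell\|\xi\tilde U+E_\ell\|^2\ge\sum_\ell\|E_\ell\|^2+L\xi^2v-2\xi$. So the cost is at least
\begin{equation}\label{eq:cost}
\cL_0+\frac{\tau v}{2\theta}-o(1),\qquad\text{where}\quad\cL_0:=\frac1nH(F)+\frac1{2\theta}\sum_\ell\|E_\ell\|^2.
\end{equation}
We claim that, for every fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:claim}
\cL_0\ge f_L(s)-\tfrac12\log(1+v/\beta)-o(1).
\end{equation}
Together with \eqref{eq:rbar} and \eqref{eq:cost}, this proves the converse on letting $\beta\to1$.

Let $d_\ell:=\frac1n\KL(\mathsf P_{E_\ell|U,F}\|\cN(0,\theta I))$. Expanding the definition gives
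\begin{equation}\label{eq:user}
\frac1nI(Y_\ell;F|U)+\frac1{2\theta}\|E_\ell\|^2=\frac12\log\frac e\theta+d_\ell.
\end{equation}
The rows of $Y$ are independent given $U$ and also given $(U,F)$. Hence $H(F)=I(U;F)+\sum_\ell I(Y_\ell;F|U)$. In proving \eqref{eq:claim} we may assume $\cL_0\le f_L(s)$, and then
\begin{equation}\label{eq:apriori}
\sum_\ell d_\ell=O(\log L).
\end{equation}

\textbf{Step 2 (One encoder locates $U$):} Let $G_1,\dots,G_L$ be fresh independent white Gaussian rows of variance $\beta/(1-\beta)$. Put
\[
W'_\ell:=(1-\beta)(W_\ell-G_\ell),\qquad
S_\ell:=Y_\ell-W'_\ell=U+\beta W_\ell+(1-\beta)G_\ell,\qquad O_\ell:=(S_\ell,W'_\ell).
\]
Then $S_\ell-U$ and $W'_\ell$ are independent, with variances $\beta$ and $1-\beta$.

Condition on $(U,F)$. If $E_\ell$ were $\cN(0,\theta I)$, then $E_\ell-\theta G_\ell$ would be independent of $S_\ell$, with mean zero and variance at most $1/(1-\beta)$. By the chain rule and \eqref{eq:shift},
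\[
\big\|\E[E_\ell-\theta G_\ell\,|\,S_\ell,U,F]\big\|^2\le\frac{2d_\ell}{1-\beta}.
\]
On the other hand,
\[
E_\ell-\theta G_\ell=(1-\theta)(S_\ell-U)+\Big(1-\theta+\frac\theta{1-\beta}\Big)W'_\ell-\E[W_\ell|F].
\]
Because $F$ is rectangular, $\E[W'_\ell|S_\ell,U,F]$ depends only on $(S_\ell,F)$. The conditional mean above is therefore $-(1-\theta)U$ plus a function of $(S_\ell,F)$. Consequently,
\begin{equation}\label{eq:locate}
\|U-\E[U|O_\ell,F]\|^2=O(d_\ell).
\end{equation}

\textbf{Step 3 (What one encoder can know):} Let $U^\circ$ be $\E[U|F]$ plus independent white Gaussian noise of variance $1/L$. Then $I(F;U^\circ)\le\frac n2\log(1+Ls)$. Each bit on the board is a function of the earlier bits and of the writer's $O_\ell$. Applying the chain rule bit by bit, as in \cite{CN}, gives
\[
\sum_\ell I(O_\ell;F|U^\circ)\ge H(F|U^\circ).
\]
Conditional independence gives $\sum_\ell I(O_\ell;F|U)=H(F|U)\le H(F)$. Since $h(O_\ell|F)=h(O_\ell|F,U^\circ)$,
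\[
I(U;O_\ell|F)=h(O_\ell|U^\circ)-I(O_\ell;F|U^\circ)-h(O_\ell|U)+I(O_\ell;F|U).
\]
Sum over $\ell$ and use $h(O_\ell|U^\circ)\le h(S_\ell-U^\circ)+h(W'_\ell)$. This yields
\[
\sum_\ell I(U;O_\ell|F)\le\frac n2\sum_\ell\log\frac{\|S_\ell-U^\circ\|^2}{\beta}+I(F;U^\circ).
\]
Here $\|S_\ell-U^\circ\|^2=v+\beta+1/L+2\beta\langle\tilde U,W_\ell\rangle$. By \eqref{eq:cross}, \eqref{eq:apriori} and concavity, the average over $\ell$ of
\[
\frac1nI(U;O_\ell|F)+\frac{Ld_\ell}{\log^2L}
\]
is at most $\frac12\log(1+v/\beta)+o(1)$. Relabel the encoders so that $\ell=1$ satisfies this bound. With $\tilde U_1:=U-\E[U|O_1,F]$, we get from \eqref{eq:locate} that
\begin{equation}\label{eq:one}
\tfrac1nI(U;O_1|F)\le\tfrac12\log(1+v/\beta)+o(1),\qquad\|\tilde U_1\|^2=O(L^{-1}\log^2L).
\end{equation}

\textbf{Step 4 (Reduction):} Given $O_1$, the row $U$ is Gaussian with a known mean and variance $s_1:=s\beta/(s+\beta)$, and $F$ is a rectangular function of $Y_2,\dots,Y_L$. Apply Lemma~\ref{lem:aux} conditionally, with the estimates $\E[W_\ell|F]+b\,\E[U|O_1,F]$. We obtain
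\[
\frac1nH(F|O_1)+\frac1{2\theta}\sum_{\ell\ge2}\|E_\ell+b\tilde U_1\|^2\ge f_{L-1}(s_1)-o(1).
\]
For $\ell\ge2$, the row $E_\ell$ is independent of $O_1$ given $(U,F)$. So \eqref{eq:shift} gives $|\langle E_\ell,\tilde U_1\rangle|\le\sqrt{2\theta d_\ell}\,\|\tilde U_1\|$. By \eqref{eq:apriori} and \eqref{eq:one}, deleting $b\tilde U_1$ changes the sum by $O(b\log^{3/2}L+b^2\log^2L)=o(1)$. Finally,
\[
H(F)-H(F|O_1)=I(O_1;F)=I(Y_1;F|U)+\frac n2\log\frac s{s_1}-I(U;O_1|F).
\]
Using \eqref{eq:user} for $\ell=1$ and \eqref{eq:one}, we conclude that
\[
\cL_0\ge f_{L-1}(s_1)+\frac12\log\frac e\theta+\frac12\log\frac s{s_1}-\frac12\log(1+v/\beta)-o(1).
\]
This is \eqref{eq:claim}.

\subsection{Achievability}

We use two published results.
\begin{itemize}
\item \emph{Channel simulation} \cite{LE}. Suppose that a sender knows $O$, that everyone knows $E$, and that $\iota:=I(O;T|E)<\infty$. With shared randomness, a prefix-free message of expected length $\iota+O(\log(2+\iota))$ gives everyone a sample of $T$ from its conditional law given $(O,E)$. Over many independent copies the price per copy tends to $\iota$. We then say that the sender \emph{publishes} $T$.
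\item \emph{Siegel's mean value theorem} \cite{Siegel}. For $m\ge2$ and $\nu>0$, there is a random lattice $\Lambda\subset\mathbb R^m$ of covolume $\nu$ such that $\E\sum_{x\in\Lambda\setminus\{0\}}\varphi(x)=\nu^{-1}\int\varphi$ for every integrable $\varphi\ge0$.
\end{itemize}
Fix $v\in(0,s)$ and $\eta>0$. Define $g$ and $\sigma^2$ by $1/v=1/s+1/g$ and $\sigma^2=v/(1+v)$.

\textbf{Step 1 (The lattice):} Take $\nu=(2\pi e\sigma^2)^{m/2}e^{\eta m}$. Let $\pi_\Lambda$ map a point to its nearest lattice point, and let $N_0\sim\cN(0,\sigma^2I_m)$. We use the usual averaging argument, as in \cite{Loeliger}. A ball of squared radius $m\sigma^2(1+\eta)$ has volume at most $\nu e^{-\eta m/2}$. So Siegel's theorem gives
\begin{gather*}
\E_\Lambda\Pr\{\pi_\Lambda(N_0)\ne0\}\le\Pr\{|N_0|^2>m\sigma^2(1+\eta)\}+e^{-\eta m/2},\\
\E_\Lambda\sum_{x\in\Lambda\setminus\{0\}}e^{-|x|^2/(2\sigma^2)}\le e^{-m/2}.
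\end{gather*}
Both right sides vanish as $m\to\infty$. Since $|\pi_\Lambda(x)|\le2|x|$, we can fix $m$ and $\Lambda$ such that
\begin{equation}\label{eq:lattice}
\log\sum_{x\in\Lambda}e^{-|x|^2/(2\sigma^2)}+\frac{\E|T|^2}{2\sigma^2}<\eta m
\end{equation}
for $T=\pi_\Lambda(N_0)$. By Gibbs' inequality, every $\Lambda$-valued $T$ that satisfies \eqref{eq:lattice} has $H(T)<\eta m$.

\textbf{Step 2 (The protocol):} We describe one block of $m$ samples; the protocol runs on many independent blocks. Write $U=T^*+\Phi$, with $T^*\in\Lambda$ and $\Phi$ in a fixed fundamental parallelepiped. Let $V_\ell$ be the output of the test channel in \eqref{eq:gauss}, with $\vartheta$ near $\theta$. Then $N_\ell:=V_\ell-U$ is white with variance $1/(1-\vartheta)$. Let $k$ be a large integer that does not depend on $L$.

\underline{\textit{Phase 1}:} Each encoder $\ell\le k$ publishes $V_\ell\bmod\Lambda$ and $P_\ell:=V_\ell+G_\ell$, where the $G_\ell$ are independent $\cN(0,kgI_m)$ vectors. Let $\bar P$ and $\bar G$ be the averages over $\ell\le k$, and let $\bar N_j$ be the average of $N_1,\dots,N_j$. Then $\bar P=U+\bar G+\bar N_k$.

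For each vector $\omega$ of a basis dual to that of $\Lambda$, the average of $e^{2\pi i\,\omega\cdot V_\ell}$ over $\ell\le k$ is now public. Given $U$, it has mean $e^{-2\pi^2|\omega|^2/(1-\vartheta)}e^{2\pi i\,\omega\cdot\Phi}$ and variance at most $1/k$. The arguments of these averages give a public estimate $\hat\Phi$ in the parallelepiped, and $\hat\Phi\to\Phi$ in probability as $k\to\infty$.

\underline{\textit{Phase 2}:} Every encoder computes
\[
T_\ell:=\pi_\Lambda\big(\sigma^2(Y_\ell+\bar P/g)-\hat\Phi\big).
\]
The error $\sigma^2(Y_\ell+(U+\bar G)/g)-U$ has the law of $N_0$. Hence $T_\ell-T^*$ is the image under $\pi_\Lambda$ of such a vector plus a perturbation that tends to zero in mean square as $k\to\infty$. The convergence is uniform in $\ell$, in $L$, and in $\vartheta$ near $\theta$. The map $\pi_\Lambda$ is continuous almost everywhere and grows at most linearly. So \eqref{eq:lattice} holds for $T_\ell-T^*$ when $k$ is large, and
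\begin{equation}\label{eq:agree}
H(T_\ell-T^*)<\eta m\qquad\text{for all }\ell.
\end{equation}
In particular, $H(T_1-T_\ell)<2\eta m$. Encoder~1 writes a random hash of its sequence of points $T_1$, using $3\eta m$ nats per block. Each other encoder searches through the typical sequences of differences and recovers that sequence with probability tending to one.

\underline{\textit{Phase 3}:} Each encoder publishes $\tilde V_\ell:=V_\ell-T_1$. For $\ell\le k$, it uses the conditional law of $V_\ell$ given $Y_\ell$ and its own variables from Phase~1.

Hash failures are handled in the usual way. Run the channel simulations on long groups of blocks, so that the total length concentrates as the number of groups grows. Stop the protocol if it exceeds its nominal length by a small margin, and project the decoder's output onto a ball whose radius is a large multiple of $\sqrt n$. Failures then have vanishing probability and an arbitrarily small effect on rate and distortion. We ignore them below.

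\textbf{Step 3 (The rate):} The point $T_1$ is a function of $Y$ and the variables of Phase~1. So each publication costs the mutual information between $Y$ and the published variable, given the earlier ones. Since $V_\ell\bmod\Lambda=\tilde V_\ell\bmod\Lambda$, the prices in Phases~1 and~3 add up to
\[
I(Y;\tilde V,P)=I(Y;V,P,T_1)-I(Y;T_1|\tilde V,P)=I(Y;V)+H(T_1|V,P)-H(T_1|\tilde V,P).
\]
The variable $T^*$ has finite entropy, and the average of the $V_\ell$ converges to $U$. Hence $H(T^*|V)\to0$ as $L\to\infty$, and \eqref{eq:agree} gives $H(T_1|V,P)\le\eta m+o(1)$.

The variables $V_\ell-T^*=\Phi+N_\ell$ and $P_\ell=U+G_\ell+N_\ell$ tell no more about $U$ than $(\Phi,U+\bar G)$ does. Conditioning on $T_1-T^*$ and using \eqref{eq:agree}, we get
\begin{align*}
H(T_1|\tilde V,P)&\ge H\big(T^*\,|\,(V_\ell-T^*)_{\ell\le L},P\big)-\eta m\\
&\ge H(T^*|\Phi,U+\bar G)-\eta m\\
&=h(U|U+\bar G)-h(\Phi|U+\bar G)-\eta m\\
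&\ge\frac m2\log(2\pi ev)-\log\nu-\eta m=\frac m2\log(1+v)-2\eta m.
\end{align*}
Including the hash, the rate per sample is at most the rate in \eqref{eq:gauss}, minus $\frac12\log(1+v)$, plus $6\eta+o(1)$.

\textbf{Step 4 (The distortion):} The decoder estimates $\xi U+W_\ell$ by
\[
\frac{\xi v}{g}\bar P+(1-\vartheta)\Big(\tilde V_\ell-\frac1L\sum_j\tilde V_j\Big),
\]
in which $T_1$ cancels. The error is the sum of the three independent terms
\[
W_\ell-(1-\vartheta)N_\ell,\qquad
\xi\Big(U-\frac vg(U+\bar G)\Big),\qquad
(1-\vartheta)\bar N_L-\frac{\xi v}{g}\bar N_k.
\]
The total error per sample is therefore
\[
L\vartheta+L\xi^2v+(1-\vartheta)-\frac{2\xi v}{g}+\frac{L\xi^2v^2}{kg^2(1-\vartheta)}.
\]
Choose $\vartheta=\theta+O(1/L)$ so that this equals $L\theta$. Computing the cost as for \eqref{eq:rbar} gives
\[
\Rint(D)+\frac L2\le f_L(s)-\frac12\log(1+v)+\frac{\tau v}{2\theta}+6\eta+O(1/k)+o(1).
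\]
Let $L\to\infty$, then $k\to\infty$, then $\eta\to0$, and optimize over $v\in(0,s)$. Together with \eqref{eq:rbar} and the converse, this proves \eqref{eq:gain}.

\section{Conclusion}\label{sec:conclusion}

Gaussian Berger-Tung coding attains the minimum sum rate, even against interactive protocols, whenever the problem is well conditioned and the off-diagonal rows of its precision and weight matrices are small in Euclidean norm. For symmetric sources with $\rho_X>0$ and $\rho_Z\ge0$, the same method determines the whole rate-distortion function once $L$ passes an explicit threshold. For $\rho_X=0$, it determines the interactive rate up to $o(1)$ and the rate of ordinary codes up to a constant. We have not addressed the remaining small values of $L$, or the shape of the rate region away from the sum rate.

\appendix[Verification of Example 1]

Implied constants depend only on $C_0$. Call an $L\times L$ matrix \emph{thin} if its operator norm is $O(1)$ and all its rows and columns have norm $O(\sqrt{k/L})$. Sums and products of two thin matrices are thin. So is the product of a thin matrix and a bounded diagonal matrix, and so is $H\Xi H^T$ whenever $\|\Xi\|_{\rm op}=O(1/L)$.

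Put $\Lambda_Y:=\Lambda_X+\Lambda_Z$, $\Gamma_Y:=\Gamma_X+\Gamma_Z$ and $\Xi:=(\Gamma_Y^{-1}+H^T\Lambda_Y^{-1}H)^{-1}$. Then $\|\Xi\|_{\rm op}=O(1/L)$, and the matrix inversion lemma gives
\[
\Sigma_Y^{-1}=\Lambda_Y^{-1}-\Lambda_Y^{-1}H\Xi H^T\Lambda_Y^{-1},\qquad
\Sigma_Y^{-1}\Sigma_X=\Sigma_Y^{-1}\Lambda_X+\Lambda_Y^{-1}H\Xi\Gamma_Y^{-1}\Gamma_XH^T.
\]
Hence $\Sigma_Y^{-1}-\Lambda_Y^{-1}$ and $A_0-\Lambda_X^2\Lambda_Y^{-2}$ are thin. Exchanging the roles of $X$ and $Y$ shows that $\|\Sigma_X^{-1}\Sigma_Y\|_{\rm op}=O(1)$, so $\|A_0^{-1}\|_{\rm op}=O(1)$. The assumptions on $\mu$ give $\mu\in[1/C_0,C_0]$ and
\[
Q_0\succeq C_0^{-1}\Lambda_Y^{-1}-O(\sqrt{k/L})\,I.
\]
When $k/L$ is small, \eqref{eq:mf} therefore holds with $C=O(1)$ and with off-diagonal norms $O(\sqrt{k/L})$.

\end{document}
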